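# Seeded Classifiers That Pass an Individual Fairness Audit: An Inverse Ackermann Trade-off

Claude

*Autonomous unpublished manuscript*

## Abstract

An individually fair classifier assigns each person a lottery over $m$ labels. To deploy it consistently one fixes a random seed, and an auditor then examines the resulting deterministic classifier. We ask whether the seed can be used so that similar people usually receive the same label and the expected audit value of Xue, Yurochkin and Sun stays small. Gumbel-max sampling and inverse transform sampling each meet one requirement and lose a factor of order $m$ in the other. We show that the smallest loss achievable in both at once is $\Theta(\alpha(m))$, where $\alpha$ is the inverse Ackermann function.

## 1 Introduction

An audit for individual fairness asks whether the loss of a model can be raised by replacing people with similar people. Xue et al. (2020) express this as a transport problem. They call its optimal value the *audit value*, and its empirical version the FaiTH statistic. The audit rests on the premise that a model satisfying the Lipschitz condition of Dwork et al. (2012) has a small audit value.

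For classifiers, this premise needs a further step. A deterministic classifier is not Lipschitz across a decision boundary, so Dwork et al. work with lotteries over labels. A provider who wants each person to get the same answer every time must fix a random seed. The auditor then queries the classifier that the seed produces, and chooses comparable inputs *after* the seed has been drawn.

The way the seed is used matters. Suppose a person receives the correct label with certainty, and every comparable person receives it with probability $0.99$. With $1000$ labels and Gumbel-max sampling, the expected audit value can be $0.91$. Inverse transform sampling avoids this failure, but it can give two almost identical people different labels under every seed.

We determine how well both failures can be avoided at once. Let $A$ be the factor lost in the Lipschitz condition, and $B$ the factor lost in the audit value. Our main findings are:

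1. One sampler achieves $A=O(\alpha(m))$ and $B=O(1)$ for every individually fair classifier. It preserves each person's lottery exactly, and needs no knowledge of the metric or the population.
2. For some individually fair classifier, every implementation has $\max\{A,B\}>\alpha(m)-4$, even one tailored to that classifier.
3. For constant $A$, the best $B$ is unbounded in $m$. It can be made $O(\log m)$, $O(\log^*m)$, and so on down the inverse Ackermann hierarchy, by increasing the constant.

### 1.1 Related work

Transport audits of individual fairness were developed by Yurochkin et al. (2020), Xue et al. (2020) and Maity et al. (2021). These works do not consider how a lottery is turned into decisions. Cotter et al. (2019) and Wu et al. (2022) study that step for binary classifiers. With two labels, the random threshold of Wu et al. has $A=B=1$, so our trade-off does not arise.

Controlling $A$ alone is the problem of *correlated sampling* (Broder, 1997; Kleinberg and Tardos, 2002). The best constant independent of $m$ is $2$ (Angel and Spinka, 2019; Bavarian et al., 2020). It is attained by exponential clocks (Buchbinder et al., 2013), which are equivalent to Gumbel-max sampling. Recent work extends pairwise guarantees to the sampling of subsets (Naor et al., 2025; Anari et al., 2026; Cesari and Colomboni, 2026).

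The closest results on simultaneous agreement are those of Angel and Spinka (2019) and Anari et al. (2024). They bound the probability that a whole family of distributions fails to produce a common label. For a total variation ball of small radius $r$, their bounds are of order $mr$. The simplex coloring lemma of Mirzakhani and Vondrák (2017) shows that this order is unavoidable. The audit escapes that obstruction because it holds the true label fixed and counts only changes away from it.

To our knowledge, the joint behavior of $A$ and $B$ has not been studied. The best simultaneous bound we could obtain from standard samplers is logarithmic in $m$.

Inverse Ackermann hierarchies are familiar from set union (Tarjan, 1975), superconcentrators (Dolev et al., 1983) and range queries (Alon and Schieber, 1987). Our recursive tree and our nested induction follow patterns from that literature, although we use none of its theorems. Hashing coordinates into buckets is also used in correlated sampling by Naor et al. (2025).

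## 2 The provider's problem

Let $\mathcal X$ be a finite input space with a pseudometric $d$, and let $[m]=\{1,\dots,m\}$ be the labels, with $m\ge2$. Write $\Delta_m$ for the probability simplex and $\mathrm{TV}(p,q)=\frac12\|p-q\|_1$. We absorb the Lipschitz constant into $d$.

**Definition 2.1.** A randomized classifier $h:\mathcal X\to\Delta_m$ is *individually fair* if $\mathrm{TV}(h(x),h(x'))\le d(x,x')$ for all $x,x'$. An *implementation* of $h$ is a random function $H:\mathcal X\to[m]$ with $\mathbb P(H(x)=y)=h_y(x)$ for all $x,y$.

**Mathematical preliminaries.** Let $\mathcal Z=\mathcal X\times[m]$. For a population $f$ on $\mathcal Z$ and a loss vector $l$, the audit value of Xue et al. (2020) is

$$
\psi(f)=\max_{\Pi\ge0}\left\{l^\top(\Pi^\top\mathbf 1-f):\ \Pi\mathbf 1=f,\ \langle C,\Pi\rangle\le\varepsilon,\ \langle D,\Pi\rangle=0\right\}.
$$

Here $C$ is a cost matrix and $D$ marks the forbidden moves. Changing the true label is always forbidden. We take $l(x,y)=\mathbf 1\{H(x)\ne y\}$ and consider two audits.

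- The *radius audit* $\psi^{\mathrm{rad}}_{H,r}$ allows moves of length at most $r$ for free and forbids longer ones. Like the COMPAS audit of Xue et al., it has costs in $\{0,\infty\}$.
- The *budget audit* $\psi^{\mathrm{bud}}_{H,\varepsilon}$ has cost $d^2$ and budget $\varepsilon$, as in their general formulation.

If the auditor could see the expected loss $1-h_y(x)$, these values would be at most $r$ and $\sqrt\varepsilon$. The provider wants to keep such a guarantee, along with the Lipschitz condition.

**Definition 2.2.** An implementation $H$ is *$(A,B)$-fair* if

$$
\mathbb P\big(H(x)\ne H(x')\big)\le A\,d(x,x')
\qquad\text{and}\qquad
\mathbb E\,\psi^{\mathrm{rad}}_{H,r}(f)\le Br
$$

for all inputs $x,x'$, all populations $f$ and all $r>0$.

Since $f$ is arbitrary, the second bound also covers the FaiTH statistic of any audit sample drawn independently of the seed.

The same constant $B$ governs budget audits. Let $\psi^{\mathrm{pool}}_\varepsilon(f)$ be the largest expected increase in loss when the plan may depend on $H$ and the budget need only hold on average over $H$. This is the budget audit of a population in which each record carries an independent seed that transport cannot change. Clearly $\mathbb E\,\psi^{\mathrm{bud}}_{H,\varepsilon}(f)\le\psi^{\mathrm{pool}}_\varepsilon(f)$.

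**Proposition 2.3.** *Let*

$$
\beta(x,y,r)=\mathbb P\big(H(x)=y,\ \text{and } H(x')\ne y\text{ for some }x'\text{ with }d(x,x')\le r\big),
$$

*and let $B_*=\sup_{x,y,\,r>0}\beta(x,y,r)/r$. Then $B_*$ is the smallest $B$ allowed in Definition 2.2. Moreover,*

$$
B_*\le\sup_{z,\,\varepsilon>0}\frac{\mathbb E\,\psi^{\mathrm{bud}}_{H,\varepsilon}(\delta_z)}{\sqrt\varepsilon}\le2B_*,
\qquad
B_*^2\le\sup_{f,\,\varepsilon>0}\frac{\psi^{\mathrm{pool}}_\varepsilon(f)^3}{\varepsilon}\le3B_*^2 .
$$

**Two standard samplers.** For a nonzero vector $a\in\mathbb R_+^J$, write $|a|=\sum_ja_j$. The *race* (Gumbel-max) and the *quantile sampler* (inverse transform) are

$$
\mathsf R(a)=\arg\min_j \frac{E_j}{a_j},
\qquad
\mathsf Q(a)=\min\Big\{j:\sum_{i\le j}a_i\ge U|a|\Big\},
$$

where the $E_j$ are independent standard exponentials and $U$ is uniform on $(0,1)$. Ties are broken in a fixed order. Both samplers output $j$ with probability $a_j/|a|$.

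To see the race fail, give one input the lottery $e_1$, and give its neighbors at distance $r$ the lotteries $(1-r)e_1+re_j$ for $j\ge2$. At that input and label $1$,

$$
\beta=\frac{(m-1)r}{1+(m-2)r}.
$$

This is the example in the introduction.

To see the quantile sampler fail, take the uniform lotteries on $\{1,\dots,m-1\}$ and $\{2,\dots,m\}$. They are at distance $1/(m-1)$ and always receive different labels.

The table compares worst-case constants. The upper bounds in its first three rows follow from Lemma 4.1.

| Sampler | $A$ | $B$ |
|---|---|---|
| Race | at most $2$ | $\Theta(m)$ |
| Quantile | $\Theta(m)$ | $O(1)$ |
| Balanced binary tree of races | $O(\log m)$ | $O(\log m)$ |
| Section 4 | $O(\alpha(m))$ | $O(1)$ |

## 3 The price of passing the audit

We now state the main results and sketch the lower bound. Complete proofs are in the Supplementary Materials.

### 3.1 Upper and lower bounds

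Define the Ackermann functions by $\mathrm{ack}_0(n)=n+1$ and $\mathrm{ack}_{k+1}(n)=\mathrm{ack}_k^{(n+1)}(n)$, where the superscript denotes iteration. They increase in both arguments for $n\ge1$. Their inverses are

$$
\lambda_k(m)=\min\{n\ge1:\mathrm{ack}_k(n)\ge m\},
\qquad
\alpha(m)=\min\{k\ge1:\mathrm{ack}_k(1)\ge m\}.
$$

Thus $\lambda_1(m)\asymp m$, $\lambda_2(m)\asymp\log m$ and $\lambda_3(m)\asymp\log^*m$.

Let $\Delta_{m,s}$ be the set of vectors in $\Delta_m$ with at most $s$ nonzero entries. The unrestricted case is $s=m$.

**Theorem 3.1 (Upper bound).** *For all integers $k\ge1$ and $1\le s\le m$, there is a random map $\sigma:\Delta_{m,s}\to[m]$ with the following property. For every individually fair $h$ with values in $\Delta_{m,s}$, the classifier $\sigma\circ h$ is an $(A,B)$-fair implementation of $h$, where*

$$
A=896\,(2k+19),\qquad B=896\,\big(24\lambda_k(s)+612\big).
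$$

**Theorem 3.2 (Lower bound).** *For every $m\ge2$ there is an individually fair classifier with $m$ labels, on a finite input space, with the following property. For every integer $k\ge1$, each $(k,B)$-fair implementation satisfies*

$$
B\ge\frac{\lambda_{k+1}(m)}{193\,k^2}.
$$

*For $k=2$, it satisfies the stronger bound $B=\Omega(\log m/\log\log m)$.*

**Corollary 3.3 (Optimal order).** *Every individually fair classifier with $m$ labels has an $\big(O(\alpha(m)),O(1)\big)$-fair implementation. The classifier of Theorem 3.2 has no $(A,B)$-fair implementation with $\max\{A,B\}\le\alpha(m)-4$.*

A small loss of accuracy removes the dependence on $m$.

**Corollary 3.4.** *Let $h$ be individually fair and $0<\gamma<1$. There is an individually fair $\tilde h$, with $\tilde h_y(x)\ge h_y(x)-\gamma$ for all $x,y$, that has an $\big(O(\alpha(1+1/\gamma)),O(1)\big)$-fair implementation.*

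### 3.2 Proof sketch of Theorem 3.2

Move a little probability from label $1$ to label $j$. Some seeds change their output, and these changes form a flow from $1$ to $j$ on the set of labels. The constant $A$ bounds the length of this flow. The constant $B$ acts as a bound on the degree of each label, since the auditor collects the losses caused by all directions $j$ at once.

We give the labels rapidly decreasing probabilities and examine them at successively finer scales. At a given scale, the much lighter labels cannot carry any appreciable flow. Changes of label seen at one scale persist at all finer scales.

Now take many consecutive blocks of labels, each containing a direction whose flow has length about $\ell$ inside that block. If all these flows entered their blocks directly from the labels preceding the first block, those labels would have large degree. So one flow passes through another block and has length about $\ell+1$. Gaining one unit of length requires iterating the whole previous construction, which gives Ackermann growth.

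## 4 Constructing an implementation that passes the audit

The sampler is a random walk through a network of races. In a race with $J$ outcomes, the audit loss of an outcome grows with $J$ times its share of the total weight. Large races are therefore harmless when every label has a small share in them. We arrange for this by splitting each lottery into layers.

### 4.1 Stability of the standard samplers

**Lemma 4.1.** *Let $a,b\in\mathbb R_+^J$ be nonzero, let $j\in[J]$, and let $\zeta>0$. Then*

$$
|a|\,\mathbb P\big(\mathsf R(a)\ne\mathsf R(b)\big)\le2\|a-b\|_1, \tag{1}
$$

$$
|a|\,\mathbb P\big(\mathsf Q(a)\ne\mathsf Q(b)\big)\le\#\mathrm{supp}(a+b)\,\|a-b\|_1. \tag{2}
$$

*With $a'$ ranging over nonzero vectors in $\mathbb R_+^J$,*

$$
|a|\,\mathbb P\big(\mathsf R(a)=j,\ \exists a':\|a'-a\|_\infty\le\zeta,\ \mathsf R(a')\ne j\big)\le\zeta\Big(1+\frac{Ja_j}{|a|}\Big), \tag{3}
$$

$$
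|a|\,\mathbb P\big(\mathsf Q(a)=j,\ \exists a':\|a'-a\|_1\le\zeta,\ \mathsf Q(a')\ne j\big)\le2\zeta. \tag{4}
$$

### 4.2 Splitting a lottery into layers

Let $p\in\Delta_{m,s}$ and $G=\lfloor\log_2s\rfloor$. Sort the entries as $p_{(1)}\ge p_{(2)}\ge\cdots$, padding with zeros. For $g\ge0$, set

$$
\theta_g=2^{-g}\sum_{2^g\le j<2^{g+1}}p_{(j)},
\qquad
t_g=\max_{i\ge g}\,(3/2)^{i-g}\theta_i .
$$

Put $t_g=\infty$ for $g<0$. The mass that label $y$ places in layer $g\ge0$ is

$$
w_{g,y}=\Phi_g(p_y)-\Phi_{g+1}(p_y),
\qquad
\Phi_g(x)=\min\{x,\ t_g,\ (t_{g-3}-x)_+\}.
$$

Finally, let

$$
W_g=\sum_yw_{g,y},\qquad T_g=\sum_{i\ge g}(3/4)^{i-g}W_i .
$$

**Lemma 4.2 (Layer decomposition).**

*(a) We have $0\le w_{g,y}\le t_g$ and $\sum_gw_{g,y}=p_y$. Layers with $g>G$ are empty.*

*(b) Each label has positive mass in at most four layers. Layer $g$ contains at most $2^{g+2}$ labels of positive mass.*

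*(c) For all $g\ge0$, we have $T_g\ge2^gt_g/6$.*

*(d) For all $p,q$, we have $\|w(p)-w(q)\|_1\le896\,\mathrm{TV}(p,q)$.*

### 4.3 The sampling network

Fix a rooted tree $\mathcal T$ with leaves $0,\dots,G$, directed away from the root. We call its leaves *gates*. Add an edge from gate $g$ to gate $g+1$ for each $g<G$. Add edges from gate $g$ to $2^g$ new nodes, called *buckets*. For each gate, assign every label independently and uniformly to one of its buckets.

A lottery $p$ determines flows on the edges:

- The tree edge into gate $g$ carries $V_g$, where $V_0=T_0$ and $V_g=T_g/4$ for $g\ge1$. Every other tree edge carries the sum of the $V_g$ below it.
- The edge from gate $g$ to gate $g+1$ carries $\frac34T_{g+1}$.
- The edge from gate $g$ to a bucket carries the sum of $w_{g,y}$ over the labels $y$ in that bucket.

To compute $\sigma(p)$, start at the root. At each internal tree node or gate, choose an outgoing edge by a race on the outgoing flows. On reaching a bucket of gate $g$, apply the quantile sampler to the weights $w_{g,y}$ of its labels. The seed consists of the bucket assignments and independent randomness for each node.

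Let $\mathrm{dep}(\mathcal T)$ be the depth of the tree. For an internal node $v$, let $g(v)$ be the smallest leaf below it and $\deg(v)$ its number of incident edges. Define

$$
\mathrm{wt}(\mathcal T)=\sum_{v\text{ internal}}\deg(v)\,2^{-g(v)} .
$$

**Theorem 4.3 (Guarantee for any tree).** *If $h$ is individually fair with values in $\Delta_{m,s}$, then $\sigma\circ h$ is an $(A,B)$-fair implementation of $h$, where*

$$
A=896\,\big(2\,\mathrm{dep}(\mathcal T)+17\big),\qquad B=896\,\big(24\,\mathrm{wt}(\mathcal T)+396\big).
$$

A node whose smallest leaf is $g$ can have about $g$ children at little cost in weight. A tree of depth $k$ and bounded weight can therefore have a number of leaves at level $k$ of the Ackermann hierarchy. This gives Theorem 3.1.

## 5 Summary and discussion

An individually fair lottery can be implemented with a fixed seed so that its audit guarantee is preserved up to a constant and its Lipschitz guarantee up to $O(\alpha(m))$. Under a constant audit guarantee, this order is optimal.

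The results have three limitations. First, our constants are large and unoptimized, so a binary tree of races has the better guarantee at realistic values of $m$. Second, the lower bound uses very small probabilities and concerns expectations over the seed. It does not rule out constant guarantees that hold only for most seeds. Third, for a fixed $A$, our two bounds lie at different levels of the inverse Ackermann hierarchy. The exact level remains open, as does the best $B$ when $A=2$.

# Supplementary Materials

## A Proofs

### A.1 Proof of the proposition in Section 2

*Proof of Proposition 2.3.* For $z=(x,y)$ with $H(x)=y$, let $\rho(z)$ be the distance from $x$ to the nearest $x'$ with $H(x')\ne y$. Set $\rho(z)=\infty$ if there is no such $x'$, or if $H(x)\ne y$. Then $\mathbb P(\rho(z)\le r)=\beta(x,y,r)$.

The auditor gains only by moving correctly classified mass to an error, and the nearest error is cheapest. Hence

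$$
\psi^{\mathrm{rad}}_{H,r}(f)=\sum_zf(z)\,\mathbf 1\{\rho(z)\le r\}.
$$

Taking expectations and maximizing over $f$ proves the first claim.

Similarly, $\psi^{\mathrm{bud}}_{H,\varepsilon}(\delta_z)=\min\{1,\varepsilon/\rho(z)^2\}$. Its expectation is at least $\beta(x,y,\sqrt\varepsilon)$, and at most

$$
\int_0^1\mathbb P\big(\rho(z)\le\sqrt{\varepsilon/u}\big)\,du\le2B_*\sqrt\varepsilon .
$$

For the pooled audit, let $\rho=\rho(Z)$, where $Z\sim f$ is independent of $H$. The auditor chooses a fraction $\chi=\chi(Z,H)\in[0,1]$ to move, and maximizes $\mathbb E\chi$ subject to $\mathbb E[\chi\rho^2]\le\varepsilon$. For the upper bound we may assume $0<B_*<\infty$. If $\mathbb E\chi=c$, then

$$
\varepsilon\ge\int_0^\infty2r\,\mathbb E[\chi\mathbf 1\{\rho>r\}]\,dr\ge\int_0^{c/B_*}2r(c-B_*r)\,dr=\frac{c^3}{3B_*^2}.
$$

For the lower bound, suppose $\beta=\beta(x,y,r)>0$. Take $f=\delta_{(x,y)}$, $\chi=\mathbf 1\{\rho\le r\}$ and $\varepsilon=\beta r^2$. This gives $\psi^{\mathrm{pool}}_\varepsilon(f)^3/\varepsilon\ge\beta^2/r^2$. ∎

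### A.2 Proofs of the results in Section 3

*Proof of Theorem 3.1.* We construct a tree and apply Theorem 4.3.

Define ordered trees $\mathcal T_k(g)$ whose leaves are consecutive integers $g,\dots,L_k(g)-1$. The tree $\mathcal T_0(g)$ is the single leaf $g$. The root of $\mathcal T_{k+1}(g)$ has the leaf $g$ as its first child. This is followed by $g+1$ trees of the form $\mathcal T_k(\cdot)$, each starting at the first unused integer.

The depth of $\mathcal T_k(g)$ is $k$. Also $L_0(g)=g+1$ and $L_{k+1}(g)=L_k^{(g+1)}(g+1)$, so $L_k\ge\mathrm{ack}_k$ by induction.

Let $n=\lambda_k(s)$. Attach the leaves $0,\dots,n-1$ and the tree $\mathcal T_k(n)$ to a new root. Since $L_k(n)\ge s\ge G+1$, all of $0,\dots,G$ occur as leaves. Delete the other leaves, and all internal nodes with none of $0,\dots,G$ below them. Call the result $\mathcal T$.

Then $\mathrm{dep}(\mathcal T)\le k+1$. Every internal node $v$ other than the root has the leaf $g(v)$ as a child, so these values $g(v)$ are distinct. Such a node has degree at most $g(v)+3$. Therefore

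$$
\mathrm{wt}(\mathcal T)\le n+1+\sum_{g\ge0}(g+3)2^{-g}=n+9 .
$$

Theorem 4.3 gives the stated constants. ∎

*Proof of Theorem 3.2.* Let $N=4m^2$. Let $\mathcal X$ consist of the vectors in $\Delta_m$ whose entries are multiples of $N^{-2m-1}$. Take $d=\mathrm{TV}$ and $h(x)=x$.

Suppose $H$ is a $(k,B)$-fair implementation. Moving mass $r$ away from a label lowers its probability by $r$, so $B\ge1$. Set

$$
\eta=\frac1{4k},\qquad b=\lfloor192k^2B\rfloor+1\le193k^2B .
$$

On the positive integers, define

$$
F_0(u)=u+1,\qquad F_{\ell+1}(u)=F_\ell^{(bu)}(u).
$$

We prove that

$$
m<F_k(1). \tag{5}
$$

Suppose not. Since $F_{\ell+1}(u)\ge F_\ell(u)+1$, we then have $m\ge k+2$. It follows that

$$
k/N\le\eta,\qquad 2/N\le\eta/2,\qquad 2mk/N\le1/2. \tag{6}
$$

**Step 1: rates of change.** Let $X$ be a random input, independent of $H$. Its coordinates $X_2,\dots,X_m$ are independent, and $X_j$ is uniform on the grid points in $[0,N^{-2j})$. The coordinate $X_1$ takes the remaining mass.

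Put $v_j=e_j-e_1$ and $r_n=N^{-2n-1}$. All shifted inputs used below lie on the grid and have $j$th coordinate at most $2N^{-2j}$ for $j\ge2$. They therefore belong to $\mathcal X$.

For $2\le j\le n\le m$ and $I\subseteq[m]$, define

$$
\Lambda_n(j,I)=\frac1{r_n}\,\mathbb P\big(H(X+r_nv_j)\in I,\ H(X+r_nv_j)\ne H(X)\big).
$$

This quantity is additive in $I$. It lies in $[0,k]$, even conditionally on $X$. Since the step raises the probability of label $j$ by $r_n$, we have $\Lambda_n(j,\{j\})\ge1$. We need two further properties.

*Shifting.* Let $i\ge2$, and let $\tau\in[0,r_i]$ be a grid value. The laws of $X$ and $X+\tau v_i$ are within total variation distance $\tau N^{2i}\le1/N$. So replacing $X$ by $X+\tau v_i$ changes $\Lambda_n(j,I)$ by at most $k/N$.

*Refining.* For $j\le n\le n'\le m$,

$$
\Lambda_{n'}(j,I)\ge\Lambda_n(j,I)-k/N. \tag{7}
$$

To see this, divide a step of length $r_n$ into $r_n/r_{n'}$ steps of length $r_{n'}$. If the long step changes the label to one in $I$, then some short step does too. By the shifting property, each short step does so with probability at most $r_{n'}(\Lambda_{n'}(j,I)+k/N)$. A union bound gives (7).

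**Step 2: the inductive claim.** Intervals below are intervals of integers.

*Claim.* Let $\ell\ge0$, $u\ge1$ and $n=F_\ell(u)\le m$. Then some $j\in(u,n]$ satisfies

$$
\Lambda_n\big(j,(u,n]\big)\ge1+\ell(1-2\eta).
$$

For $\ell=0$, take $j=u+1$.

Assume the claim for $\ell$, and suppose $n=F_{\ell+1}(u)\le m$. Put $M=bu$, $u_0=u$ and $u_i=F_\ell(u_{i-1})$. Then $u_M=n$, and the nonempty blocks $I_i=(u_{i-1},u_i]$ partition $I=(u,n]$. In particular $M\le m$.

By the induction hypothesis, (7) and (6), each block contains a label $j_i$ with

$$
\Lambda_n(j_i,I_i)\ge1+\ell(1-2\eta)-\eta .
$$

By additivity, it suffices to find $i$ with $\Lambda_n(j_i,I\setminus I_i)\ge1-\eta$. Suppose instead that

$$
\Lambda_n(j_i,I\setminus I_i)<1-\eta\qquad\text{for all }i. \tag{8}
$$

Write $r=r_n$, and define the events

$$
\mathcal E_i=\{H(X)\le u,\ H(X+rv_{j_i})\in I_i\}.
$$

Steps 3 to 5 show that their union is too likely.

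**Step 3: each event has probability at least $\eta r/2$.** A step in direction $v_{j_i}$ lowers the total probability of the labels $1,\dots,u$ by $r$. Hence

$$
\mathbb P\big(H(X)\le u,\ H(X+rv_{j_i})>u\big)\ge r.
$$

By (8), the part of this event on which the new label lies in $I\setminus I_i$ has probability at most $(1-\eta)r$. The new label exceeds $n$ with probability at most

$$
\sum_{y>n}N^{-2y}\le2r/N\le\eta r/2.
$$

Thus $\mathbb P(\mathcal E_i)\ge\eta r/2$.

**Step 4: the events overlap little.** Let $i\ne i'$ and suppose $\mathcal E_i\cap\mathcal E_{i'}$ occurs. The label of $X+rv_{j_i}+rv_{j_{i'}}$ lies outside $I_i$ or outside $I_{i'}$.

In the first case, the label leaves $I_i$ during the step from $X+rv_{j_i}$ in direction $v_{j_{i'}}$. This step preserves the total probability of $I_i$, because $1,j_{i'}\notin I_i$. Leaving $I_i$ and entering $I_i$ are therefore equally likely. By the shifting property, entering has probability at most $r(\Lambda_n(j_{i'},I_i)+k/N)$.

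The second case is symmetric, so

$$
\mathbb P(\mathcal E_i\cap\mathcal E_{i'})\le r\big(\Lambda_n(j_{i'},I_i)+\Lambda_n(j_i,I_{i'})+2k/N\big).
$$

Summing over ordered pairs, and using (8) and (6), gives

$$
\sum_{i\ne i'}\mathbb P(\mathcal E_i\cap\mathcal E_{i'})\le2Mr+\frac{2M^2kr}{N}\le\frac52Mr .
$$

**Step 5: the contradiction.** Let $\mu=\sum_i\mathbb P(\mathcal E_i)$, so that $\mu\ge M\eta r/2$. The Cauchy–Schwarz inequality, applied to $\sum_i\mathbf 1_{\mathcal E_i}$, gives

$$
\mathbb P\Big(\bigcup_i\mathcal E_i\Big)\ge\frac{\mu^2}{\mu+\frac52Mr}\ge\frac{(M\eta r/2)^2}{3Mr}=\frac{M\eta^2r}{12}.
$$

The second inequality holds because the middle expression increases with $\mu$.

On this union, $H(X)$ is one of $1,\dots,u$, and some input within distance $r$ of $X$ receives another label. By Proposition 2.3, the union has probability at most $uBr$. Since $M=bu$, we obtain $b\le12B/\eta^2=192k^2B$. This contradicts the choice of $b$, so (8) fails and the claim is proved.

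Taking $\ell=k$ and $u=1$ in the claim gives a value of $\Lambda_n$ that is at least $k+\frac12$. All such values are at most $k$. This contradiction proves (5).

**Step 6: comparison with the Ackermann functions.** We show that $bF_\ell(u)\le\mathrm{ack}_{\ell+1}(bu)$ for all $u\ge1$. For $\ell=0$, this reads $b(u+1)\le2bu+1$. If it holds for $\ell$, iterating it gives

$$
bF_{\ell+1}(u)\le\mathrm{ack}_{\ell+1}^{(bu)}(bu)\le\mathrm{ack}_{\ell+2}(bu).
$$

By (5), $m<\mathrm{ack}_{k+1}(b)$. Hence $\lambda_{k+1}(m)\le b\le193k^2B$.

Finally, $F_1(u)=(b+1)u$ and $F_2(1)=(b+1)^b$. For $k=2$, (5) gives $m<(b+1)^b$ with $b\le772B$, which proves the last assertion. ∎

*Proof of Corollary 3.3.* For the upper bound, take $s=m$ and $k=\alpha(m)$ in Theorem 3.1. Then $\lambda_k(m)=1$.

For the lower bound, we first note that $\mathrm{ack}_{k+2}(1)\ge193k^3$ for $k\ge1$. Indeed, $\mathrm{ack}_2(n)=2^{n+1}(n+1)-1$, so $\mathrm{ack}_3(1)=2047$ and

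$$
\mathrm{ack}_{k+3}(1)\ge\mathrm{ack}_2\big(\mathrm{ack}_{k+2}(1)\big)\ge8\,\mathrm{ack}_{k+2}(1).
$$

Suppose an implementation has $\max\{A,B\}\le k$, where $k=\alpha(m)-4$. Since $B\ge1$, we have $k\ge1$. Theorem 3.2 gives

$$
m\le\mathrm{ack}_{k+1}(193k^3)\le\mathrm{ack}_{k+2}\big(\mathrm{ack}_{k+2}(1)\big)=\mathrm{ack}_{k+3}(1).
$$

Thus $\alpha(m)\le k+3$, a contradiction. ∎

*Proof of Corollary 3.4.* For $p\in\Delta_m$, put $\tilde p_y=(p_y-\gamma)_+$ for $y\ge2$, and give the remaining mass to label $1$. Then $\tilde p_y\ge p_y-\gamma$ for all $y$, and $\tilde p$ has at most $1+1/\gamma$ nonzero entries. Also

$$
\mathrm{TV}(\tilde p,\tilde q)=\max\Big\{\sum_{y\ge2}(\tilde p_y-\tilde q_y)_+,\ \sum_{y\ge2}(\tilde q_y-\tilde p_y)_+\Big\}\le\mathrm{TV}(p,q).
$$

Applying this map to each $h(x)$ gives an individually fair $\tilde h$. Now use Theorem 3.1 with $s=\min\{m,\lfloor1+1/\gamma\rfloor\}$ and $k=\alpha(s)$. ∎

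### A.3 Proofs of the results in Section 4

*Proof of Lemma 4.1.* The triangle inequality gives

$$
|a|\,\mathrm{TV}\Big(\frac a{|a|},\frac b{|b|}\Big)\le\frac12\Big(\|a-b\|_1+\big||a|-|b|\big|\Big)\le\|a-b\|_1. \tag{9}
$$

For probability vectors at total variation distance $\tau$, the two outputs of a race differ with probability at most $2\tau/(1+\tau)$ (Angel and Spinka, 2019, Proposition 5). With (9), this proves (1).

By (9), the normalized cumulative sums of $a$ and $b$ differ by at most $\|a-b\|_1/|a|$. The quantile outputs differ only if $U$ lies between two corresponding sums, at an index in $\mathrm{supp}(a+b)$. This proves (2).

Likewise, the event in (4) requires $U$ to lie in the interval assigned to $j$, within $\zeta/|a|$ of one of its two endpoints. This proves (4).

The left side of (3) is at most $a_j$, so we may assume $a_j>\zeta$. Consider the race with weight $a_j-\zeta$ at $j$ and weight $a_i+\zeta$ at each $i\ne j$. If $j$ strictly wins this race, it wins for every admissible $a'$, including $a$. That happens with probability at least $(a_j-\zeta)/(|a|+J\zeta)$. The left side of (3) is therefore at most

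$$
a_j-|a|\,\frac{a_j-\zeta}{|a|+J\zeta}=\frac{\zeta(|a|+Ja_j)}{|a|+J\zeta}\le\zeta\Big(1+\frac{Ja_j}{|a|}\Big).\qquad∎
$$

*Proof of Lemma 4.2.* For $g\ge0$, the definitions give

$$
p_{(2^{g+1}-1)}\le\theta_g\le p_{(2^g)},\qquad t_g\ge\theta_g,\qquad t_g\ge\tfrac32t_{g+1}. \tag{10}
$$

We also have

$$
\Phi_g(x)=\min\{x,t_g\}\qquad\text{whenever }0\le x\le t_{g-2}. \tag{11}
$$

This is immediate for $g<3$. For $g\ge3$, it follows from $t_{g-3}-x\ge\frac12t_{g-2}\ge t_g$.

**(a)** The functions $\Phi_g$ are nonincreasing in $g$ and take values in $[0,t_g]$. Since $t_0\ge p_{(1)}$, we have $\Phi_0(p_y)=p_y$. For $g>G$ we have $t_g=0$, so $\Phi_g=0$. The sum over $g$ telescopes to $p_y$.

**(b)** If $p_y\le t_{g+1}$, then $\Phi_g(p_y)=\Phi_{g+1}(p_y)=p_y$ by (11). If $p_y\ge t_{g-3}$, both values are zero. Thus

$$
w_{g,y}>0\quad\text{implies}\quad t_{g+1}<p_y<t_{g-3}.
$$

If this holds for two layers $g<g'$, then $t_{g+1}<t_{g'-3}$, so $g'\le g+3$. Also, by (10), fewer than $2^{g+2}$ entries of $p$ exceed $t_{g+1}$.

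**(c)** Assume $t_g>0$, and choose $i\ge g$ with $t_g=(3/2)^{i-g}\theta_i$. By (10),

$$
t_g\ge(3/2)^{i-g}t_i\ge(3/2)^{i-g}\theta_i=t_g,
$$

so $t_i=\theta_i>0$.

There are at least $2^{i-1}$ labels with ranks in $(2^{i-1},2^i]$. By (10), each satisfies $t_i\le p_y\le t_{i-2}$. By (11), each has $w_{i,y}\ge t_i-t_{i+1}\ge t_i/3$. Hence $W_i\ge2^it_i/6$, and

$$
T_g\ge(3/4)^{i-g}\,2^it_i/6=2^gt_g/6 .
$$

**(d)** Let $\delta_g=|t_g(p)-t_g(q)|$ for $g\ge0$, and let $\delta_g=0$ for $g<0$. Sorting does not increase $\ell_1$ distance, so $\sum_i2^i|\theta_i(p)-\theta_i(q)|\le\|p-q\|_1$. Therefore

$$
\sum_g2^g\delta_g\le\sum_i2^i|\theta_i(p)-\theta_i(q)|\sum_{0\le g\le i}(3/4)^{i-g}\le4\|p-q\|_1 .
$$

The formula for $\Phi_g$ gives

$$
|w_{g,y}(p)-w_{g,y}(q)|\le2|p_y-q_y|+\delta_g+\delta_{g+1}+\delta_{g-3}+\delta_{g-2}.
$$

Sum this over the pairs $(g,y)$ at which at least one of the two weights is positive. By (b), each $y$ occurs at most $8$ times, and each $g$ at most $8\cdot2^g$ times. Thus

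$$
\|w(p)-w(q)\|_1\le\Big(16+8\big(1+\tfrac12+8+4\big)\cdot4\Big)\|p-q\|_1=448\,\|p-q\|_1 .\qquad∎
$$

*Proof of Theorem 4.3.* We condition on the bucket assignments, except where we explicitly average over them.

The network is acyclic. For a fixed lottery, three things therefore depend on disjoint parts of the seed: whether the walk reaches a node, its choice at that node, and its continuation from a given successor.

**Marginals.** Gate $g$ has outflow $W_g+\frac34T_{g+1}=T_g$. Its inflow is also $T_g$. The root has outflow

$$
\sum_gV_g=\sum_g\big(T_g-\tfrac34T_{g+1}\big)=\sum_gW_g=1. \tag{12}
$$

By induction along a topological order, the walk uses each edge with probability equal to its flow. It thus outputs $y$ with probability $\sum_gw_{g,y}=p_y$.

**Changes in the flows.** Fix $p,q\in\Delta_{m,s}$ and let $\omega=\|w(p)-w(q)\|_1$. The linear map $W\mapsto V$ has nonnegative coefficients and preserves sums, as in (12). It is therefore an $\ell_1$ contraction.

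The absolute changes in flow sum to at most:

- $\mathrm{dep}(\mathcal T)\,\omega$ over the tree edges;
- $\frac34\cdot4\omega=3\omega$ over the edges between gates;
- $\omega$ over the edges into buckets.

Moreover, the flow on any single edge changes by at most $\omega$.

**The pairwise bound.** If $\sigma(p)\ne\sigma(q)$, the two walks reach a common node and make different choices there. Let $a$ and $b$ be their weight vectors at a given node. Both walks reach it with probability at most $\min\{|a|,|b|\}$, independently of its randomness.

By (1), the races contribute at most $2(\mathrm{dep}(\mathcal T)+4)\omega$ in total. By (2), the buckets contribute at most

$$
\sum_{g,y}n_{g,y}\,|w_{g,y}(p)-w_{g,y}(q)|.
$$

Here $n_{g,y}$ counts the labels in the bucket of $y$ at gate $g$ that have positive layer-$g$ mass under $p$ or $q$.

Now average over the bucket assignments, on which $w$ does not depend. Lemma 4.2(b) gives $\mathbb En_{g,y}\le1+2^{g+3}/2^g=9$. Hence

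$$
\mathbb P\big(\sigma(p)\ne\sigma(q)\big)\le\big(2\,\mathrm{dep}(\mathcal T)+17\big)\omega .
$$

Lemma 4.2(d) and the individual fairness of $h$ give the stated $A$.

**The audit bound.** Fix $x$, $y$ and $r>0$. Put $p=h(x)$ and $\zeta=896r$. For every $x'$ with $d(x,x')\le r$, replacing $p$ by $h(x')$ changes each edge flow by at most $\zeta$. It changes the weight vector of each bucket by at most $\zeta$ in $\ell_1$.

Let $\pi(v)$ be the probability that the walk for $p$, started at $v$, outputs $y$. Set $\pi(v)=0$ if no flow passes through $v$.

On the event defining $\beta(x,y,r)$, the walk for $p$ outputs $y$, and one of its choices can be changed by a perturbation of the size just described. We take a union bound over the node at which this happens.

Consider a race at a node $v$, with $J$ outgoing edges, flows $a$, and successors $v_1,\dots,v_J$. The walk reaches $v$ with probability $|a|$. By (3) and independence, this node contributes at most

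$$
\zeta\sum_{j=1}^J\Big(1+\frac{Ja_j}{|a|}\Big)\pi(v_j)=\zeta\Big(\sum_{j=1}^J\pi(v_j)+J\,\pi(v)\Big).
$$

When we sum over races, each $\pi(v)$ appears at most once for each network edge incident to $v$.

At most four buckets have $\pi>0$, by Lemma 4.2(b). Each adds at most $\zeta$ through its incoming edge. By (4), each adds at most $2\zeta$ through its own choice. Gate $g$ has at most $2^g+3\le4\cdot2^g$ incident edges. Therefore

$$
\beta(x,y,r)\le\zeta\Big(\sum_{v\text{ internal in }\mathcal T}\deg(v)\,\pi(v)+4\sum_g2^g\pi(g)+12\Big). \tag{13}
$$

It remains to bound $\pi$. At the gates,

$$
T_g\,\pi(g)=w_{g,y}+\tfrac34T_{g+1}\,\pi(g+1)=\sum_{i\ge g}(3/4)^{i-g}w_{i,y}.
$$

By Lemma 4.2(a) and (c), $w_{i,y}\le t_i\le t_g\le6\cdot2^{-g}T_g$ for $i\ge g$. Thus

$$
2^g\pi(g)\le6\sum_{i\ge g:\ w_{i,y}>0}(3/4)^{i-g}.
$$

At most four indices $i$ have $w_{i,y}>0$. It follows that

$$
2^g\pi(g)\le24\quad\text{for every }g,\qquad\sum_g2^g\pi(g)\le96 .
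$$

For an internal tree node $v$ carrying flow, $\pi(v)$ is a weighted average of $\pi(g)$ over the leaves below $v$. Hence $\pi(v)\le24\cdot2^{-g(v)}$. Substituting in (13) gives

$$
\beta(x,y,r)\le896\,r\,\big(24\,\mathrm{wt}(\mathcal T)+396\big).
$$

This holds for every bucket assignment, so it also holds unconditionally. Proposition 2.3 gives the stated $B$. ∎

## B The sampling method

**Algorithm 1: seeded implementation of $h$.**

*Once, before deployment:*

1. Choose $k$ and build the tree from the proof of Theorem 3.1. Add the edges and buckets of Section 4.3.
2. Draw the bucket assignments, a standard exponential for each edge, and a uniform variable for each bucket, all independently.

*For each input $x$:*

3. Sort $p=h(x)$ and compute $t$, $w$, $T$ and the edge flows.
4. Starting at the root, follow the outgoing edge with the smallest ratio of exponential to flow, until a bucket is reached.
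5. Output the label selected by that bucket's quantile sampler.

The network has $O(m)$ edges, and each input requires $O(m\log m)$ arithmetic operations and comparisons.
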